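\documentclass[a4paper,oneside,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand\geq\geqslant
\renewcommand\leq\leqslant

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmq}{Remark}[section]

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\begin{document}

\title{HWI inequalities in discrete spaces via test functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An HWI inequality bounds a relative entropy in terms of a transport distance and a Fisher information. We give short, self-contained proofs of the two such inequalities found by Courtade and Fathi, for the uniform measures on the hypercube $\{0,1\}^N$ and on the discrete torus $\Z/N\Z$. The proofs use neither decay of the Fisher information nor couplings of random walks. They give $H \leq \sqrt{W_1 I}$ on the hypercube, which implies the Courtade--Fathi inequality on its whole range $I \geq 4W_1$, and the improved bound $H \leq W_2\sqrt{I}$ on the torus.
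\end{abstract}

\section{Introduction}

Let $d\mu = e^{-V}dx$ be a probability measure on $\R^d$ with $\operatorname{Hess} V \geq K \operatorname{Id}$. Otto and Villani \cite{OV} showed that the relative entropy $H$, the quadratic Wasserstein distance $W_2$ and the Fisher information $I$ are tied together by the HWI inequality
$$H(\nu|\mu) \leq W_2(\nu,\mu)\sqrt{I(\nu|\mu)} - \frac{K}{2}W_2(\nu,\mu)^2.$$
Their proof rests on the convexity of entropy along optimal transport geodesics. Discrete counterparts of this convexity, with the resulting HWI inequalities, were developed in \cite{EM12, GRST}.

Courtade and Fathi \cite{CF} obtained discrete inequalities of another kind, by adapting Y.~Wu's proof for the Gaussian measure \cite{Wu}. For the uniform measure on the hypercube, their theorem states that
\begin{equation} \label{cf_cube}
H \leq 2\sqrt{W_1 I} - 2W_1 \qquad \text{whenever } I \geq 4W_1,
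\end{equation}
which sharpens, in that range, the modified logarithmic Sobolev inequality $H \leq I/2$ of \cite{BT}. For the uniform measure on the discrete torus they prove
\begin{equation} \label{cf_torus}
H \leq \sqrt{2}\, W_c \sqrt{I},
\end{equation}
where $W_c^2$ is the optimal transport cost for $d + d^2$, and $d$ is the graph distance. Both proofs follow the entropy of a random walk. They combine a decay estimate for the Fisher information, taken from the curvature bounds of \cite{EM12}, with a reverse transport-entropy inequality, derived by coupling two walks. On the torus, the latter step requires estimates on ratios of Bessel functions.

The purpose of this note is to prove \eqref{cf_cube} and \eqref{cf_torus} without either ingredient, by integrating a single test function against $\nu - \mu$. On the hypercube, the proof comes down to the arithmetic-geometric mean inequality and a comparison of the transition probabilities at two neighboring points. On the torus, no dynamics is needed. We obtain the stronger bounds $H \leq \sqrt{W_1 J}$ and $H \leq W_2\sqrt{J}$ respectively, where $J \leq I$ is the version of the Fisher information built from the square root of the density.

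\begin{rmq}
The tools used here are known. Regularizing by a semigroup and then optimizing the time is common to \cite{BGL01, Wu, CF}. Lemma \ref{lem_dv} is a special case of an estimate of Donsker and Varadhan \cite{DV}. Polyanskiy and Wu \cite[proof of Proposition 9]{PW} compare entropies with $W_1$ through the Lipschitz property of the log-density after product noise, a property they take from \cite{PV}. Lemma \ref{lem_sob} is a discrete form of one half of the identity between the $W_2$ and $\dot H^{-1}$ distances to the uniform measure on the circle \cite[Proposition 2]{Gr}; see also \cite{Pe}. Our contribution is to combine these ideas into proofs of the discrete HWI inequalities. Each of the estimates is proved below.
\end{rmq}

\section{The Donsker--Varadhan estimate}

This section fixes the notation, proves the estimate that will replace Fisher information decay, and explains how it is used.

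\subsection{Entropy of a measure relative to its own evolution}

Consider a finite connected graph with graph distance $d$ and uniform probability measure $\mu$, and the continuous-time random walk that crosses each incident edge at rate $q > 0$. Its law $\nu_t$, started from $\nu_0 = \nu$, is everywhere positive for $t > 0$ and solves
\begin{equation} \label{heat}
\partial_t \nu_t(x) = q\sum_{y \sim x} \big(\nu_t(y) - \nu_t(x)\big).
\end{equation}
We write $\rho$ and $\rho_t$ for the densities of $\nu$ and $\nu_t$ with respect to $\mu$. Relative entropy and Wasserstein distances are given by
$$H(\nu|\sigma) = \sum_{x :\, \nu(x) > 0} \nu(x)\log\frac{\nu(x)}{\sigma(x)}, \qquad W_p(\nu,\mu)^p = \min_{X \sim \nu,\, Y \sim \mu} \E[d(X,Y)^p],$$
the minimum being over couplings. The two versions of the Fisher information are the sums over unoriented edges
\begin{align*}
I(\nu|\mu) &= q\sum_{\{x,y\}} \big(\nu(x) - \nu(y)\big)\big(\log\nu(x) - \log\nu(y)\big), \\
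J(\nu|\mu) &= 4q\sum_{\{x,y\}} \Big(\sqrt{\nu(x)} - \sqrt{\nu(y)}\Big)^2.
\end{align*}
The first is the entropy production of the walk. In it, an edge contributes $0$ if $\nu$ vanishes at both ends, and $+\infty$ if $\nu$ vanishes at exactly one. We always have $J \leq I$, since for $a > b > 0$ the Cauchy--Schwarz inequality gives
$$4\big(\sqrt a - \sqrt b\big)^2 = \Big(\int_b^a \frac{ds}{\sqrt s}\Big)^2 \leq (a-b)(\log a - \log b).$$

\begin{lem} \label{lem_dv}
For every probability measure $\nu$ and every $t \geq 0$,
$$H(\nu|\nu_t) \leq \frac{t}{4}\, J(\nu|\mu).$$
\end{lem}

\begin{proof}
The left-hand side is continuous in $t$ and vanishes at $t = 0$. For $t > 0$, by \eqref{heat},
\begin{align*}
\frac{d}{dt}H(\nu|\nu_t) &= -\sum_x \nu(x)\frac{\partial_t\nu_t(x)}{\nu_t(x)} \\
&= q\sum_{\{x,y\}} \left(\nu(x) + \nu(y) - \nu(x)\frac{\nu_t(y)}{\nu_t(x)} - \nu(y)\frac{\nu_t(x)}{\nu_t(y)}\right).
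\end{align*}
The two subtracted terms have product $\nu(x)\nu(y)$, so their sum is at least $2\sqrt{\nu(x)\nu(y)}$. The derivative is therefore at most $J(\nu|\mu)/4$.
\end{proof}

\subsection{Outline of the method}

Transport distances control $\int g\, d\nu - \int g\, d\mu$ when the function $g$ is regular. By Jensen's inequality, the entropy is bounded by such a difference with $g = \log\rho$, but this function may be very irregular. We replace it by a better one.

\begin{enumerate}
\item On the hypercube we use $g = \log\rho_t$, which is $1/t$-Lipschitz for every $\nu$. The cost of the substitution is exactly $H(\nu|\nu_t)$. Lemma \ref{lem_dv} bounds it in terms of the initial measure alone, so the Fisher information of $\nu_t$ never appears.

\item On the torus we use $g = 2\sqrt{\rho}$. This substitution costs nothing, and the $L^2(\mu)$ norm of the gradient of $g$ is $\sqrt{J(\nu|\mu)}$.
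\end{enumerate}

\section{The hypercube}

Let the graph be $\{0,1\}^N$, so that $d$ is the Hamming distance. As in \cite{CF}, each coordinate is resampled uniformly at rate $1$, which means that $q = 1/2$. The coordinates evolve independently, and so
\begin{equation} \label{kernel}
\rho_t(x) = \sum_{z \in \{0,1\}^N} \nu(z)\prod_{i=1}^N \big(1 + (-1)^{x_i + z_i}e^{-t}\big).
\end{equation}

\begin{thm} \label{thm_cube}
For every probability measure $\nu$ on $\{0,1\}^N$, with $\mu$ the uniform measure,
\begin{equation} \label{hwi_cube}
H(\nu|\mu) \leq \sqrt{W_1(\nu,\mu)J(\nu|\mu)} \leq \sqrt{W_1(\nu,\mu)I(\nu|\mu)}.
\end{equation}
In particular, if $I(\nu|\mu) \geq 4W_1(\nu,\mu)$, then
$$H(\nu|\mu) \leq 2\sqrt{W_1(\nu,\mu)I(\nu|\mu)} - 2W_1(\nu,\mu).$$
\end{thm}

The last assertion is \cite[Theorem 3.1]{CF}. Unlike that assertion, the bound in terms of $J$ remains finite for measures without full support. For a Dirac mass it reads $N\log 2 \leq N$, so its constant $1$ cannot be lowered below $\log 2$.

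\begin{proof}
We abbreviate the four functionals as $H, W_1, I, J$. We may assume $\nu \neq \mu$, so that $W_1$ and $J$ are positive.

Fix $t > 0$. Flipping one coordinate of $x$ changes one factor in each term of \eqref{kernel}, from $1 \pm e^{-t}$ to $1 \mp e^{-t}$. All terms are nonnegative, so $\log\rho_t(x)$ changes by at most
$$\log\frac{1 + e^{-t}}{1 - e^{-t}} = 2\sum_{k = 1, 3, 5, \dots} \frac{e^{-kt}}{k} \leq \frac{2e^{-t}}{1 - e^{-2t}} = \frac{1}{\sinh t} \leq \frac1t.$$
Thus $\log\rho_t(x) \leq \log\rho_t(y) + d(x,y)/t$ for all $x$ and $y$. Averaging over an optimal coupling of $\nu$ and $\mu$, and using $\log\rho_t \leq \rho_t - 1$, we get
$$\int \log\rho_t\, d\nu \leq \int \log\rho_t\, d\mu + \frac{W_1}{t} \leq \frac{W_1}{t}.$$
Together with Lemma \ref{lem_dv}, this gives
$$H = H(\nu|\nu_t) + \int \log\rho_t\, d\nu \leq \frac{tJ}{4} + \frac{W_1}{t},$$
and $t = 2\sqrt{W_1/J}$ yields \eqref{hwi_cube}. Finally, if $I \geq 4W_1$, then $\sqrt{W_1 I} \geq 2W_1$, and hence $H \leq \sqrt{W_1 I} \leq 2\sqrt{W_1 I} - 2W_1$.
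\end{proof}

\begin{rmq}
Our $I$ is the entropy production of the walk described in \cite{CF}. The formula displayed there, once summed over the coordinates, corresponds to $2I$. The last step of the proof applies to any number at least $J$ in place of $I$, so \eqref{cf_cube} follows under either normalization.
\end{rmq}

\begin{rmq}
The condition $I \geq 4W_1$ plays no role in the proof of \eqref{hwi_cube}. It describes the range in which $\sqrt{W_1 I} \leq I/2$. Outside that range, the bound $I/2$ of \cite{BT} is the smaller of the two.
\end{rmq}

\section{The discrete torus}

We now take the graph $\Z/N\Z$, $N \geq 2$, with one edge from $x$ to $x+1$ for each $x$, and $q = 1$. Then $I$ is the Fisher information defined in \cite[Section 4]{CF}, and
$$J(\nu|\mu) = 4\sum_{x \in \Z/N\Z} \Big(\sqrt{\nu(x+1)} - \sqrt{\nu(x)}\Big)^2.$$

\begin{thm} \label{thm_torus}
For every probability measure $\nu$ on $\Z/N\Z$, with $\mu$ the uniform measure,
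$$H(\nu|\mu) \leq W_2(\nu,\mu)\sqrt{J(\nu|\mu)} \leq W_2(\nu,\mu)\sqrt{I(\nu|\mu)}.$$
\end{thm}

\begin{rmq}
Since $W_2 \leq W_c$, this implies \eqref{cf_torus}, which is \cite[Theorem 4.1]{CF}. It would still do so with the rate $q = 1/2$ in the definition of $I$. The bound has the same form and constant as the Otto--Villani inequality with $K = 0$.
\end{rmq}

\begin{proof}
Let $f = \sqrt\rho = \sqrt{N\nu}$. Since $\log f \leq f - 1$ and $\int f\, d\mu \leq (\int f^2 d\mu)^{1/2} = 1$,
$$H(\nu|\mu) = 2\int \log f\, d\nu \leq 2\left(\int f\, d\nu - \int f\, d\mu\right).$$
By Lemma \ref{lem_sob} below, the right-hand side is at most $W_2(\nu,\mu)\sqrt{J(\nu|\mu)}$.
\end{proof}

It remains to prove the transport estimate. We do so by summing along paths, as in the classical proofs of Poincar\'e inequalities on graphs \cite{DS}.

\begin{lem} \label{lem_sob}
For every probability measure $\nu$ and every real function $f$ on $\Z/N\Z$, with $\mu$ the uniform measure,
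$$\int f\, d\nu - \int f\, d\mu \leq W_2(\nu,\mu)\left(\frac1N\sum_x \big(f(x+1) - f(x)\big)^2\right)^{1/2}.$$
\end{lem}

\begin{proof}
Let $X \sim \nu$ and $Y \sim \mu$ be optimally coupled for $W_2$, and let $D = d(X,Y)$. Choose a sign $S = S(X,Y) \in \{-1,1\}$ with $X = Y + SD$, and travel from $Y$ to $X$ in $D$ steps equal to $S$. For $k \geq 1$, the $k$-th step crosses the edge from $x$ to $x+1$ forwards, respectively backwards, with probability
\begin{align*}
p_k^+(x) &= \P(S = 1,\ D \geq k,\ Y = x - k + 1), \\
p_k^-(x) &= \P(S = -1,\ D \geq k,\ Y = x + k).
\end{align*}
Set $F^\pm = \sum_{k \geq 1} p_k^\pm$. Telescoping $f(X) - f(Y)$ along the path gives
\begin{equation} \label{flow}
\int f\, d\nu - \int f\, d\mu = \sum_x \big(F^+(x) - F^-(x)\big)\big(f(x+1) - f(x)\big).
\end{equation}
Because $Y$ is uniform, $p_k^\pm \leq 1/N$, and therefore
$$(F^\pm)^2 = \sum_{k \geq 1} p_k^\pm\Big(p_k^\pm + 2\sum_{1 \leq j < k} p_j^\pm\Big) \leq \frac1N\sum_{k \geq 1} (2k-1)\, p_k^\pm.$$
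Now $(F^+ - F^-)^2 \leq (F^+)^2 + (F^-)^2$ and $\sum_x \big(p_k^+(x) + p_k^-(x)\big) = \P(D \geq k)$, so
$$\sum_x \big(F^+(x) - F^-(x)\big)^2 \leq \frac1N\sum_{k \geq 1} (2k-1)\,\P(D \geq k) = \frac{\E[D^2]}{N} = \frac{W_2(\nu,\mu)^2}{N}.$$
The lemma follows by applying the Cauchy--Schwarz inequality in \eqref{flow}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Wu} Y. Wu, A simple transportation-information inequality, with applications to HWI inequalities and predictive density estimation. Manuscript; the argument is presented in \cite[Section 2]{CF}.
\end{thebibliography}

\end{document}
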